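# Group theory combination: natural densities of finitely axiomatized theories of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo and Zohar related theory combination properties to the natural density of a theory's spectrum. In general, this density need not exist. We prove that it exists for every finitely axiomatized theory of groups in the signature of groups, and that its possible values are exactly the left-c.e. reals in $[0,1]$. We also characterize the spectra of these theories up to sets of density zero. The density still exists for finitely axiomatized theories of rings, where it is computable, and for disjoint combinations of theories of these two kinds. It can fail to exist for monoids.

## 1 Introduction

Suppose that you are adding an algebraic theory to an SMT solver. You write down the group axioms and a few more of your own, and you want to know which combination methods apply. Toledo and Zohar [19] offer you tests based on the natural density of the set of sizes of your finite models.

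Before using a test, you would like to know that this density exists, and what sort of number it can be. Several theorems of [19] take existence as a hypothesis. The examples there with a density strictly between $0$ and $1$ prescribe their cardinalities through infinitely many axioms. You have only finitely many axioms, and they speak about multiplication.

This paper answers both questions. Whichever finitely many first-order axioms you add in the signature of groups, the density exists. It is the limit of a non-decreasing computable sequence of rationals, and every such number in $[0,1]$ occurs, including Chaitin's halting probability. Behind this is a structure theorem: up to arbitrarily small density, the spectrum is a finite union of arithmetic progressions, which can be read off from certain *infinite* models. The proof does not use the classification of finite simple groups.

Section 2 fixes notation. Section 3 presents the results on groups. Section 4 treats rings, disjoint combinations and monoids. Section 5 discusses earlier work and open questions.

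## 2 Preliminaries

We write $\mathbb N^*$ for the positive integers and $C_n$ for the cyclic group of order $n$. In a group $G$, the centralizer of $u$ is $C_G(u)$ and its conjugacy class is $u^G$. The letters $p$ and $q$ denote primes.

### 2.1 First-order logic

All theories are one-sorted. A *theory of groups* is a theory in the signature $\{\cdot,{}^{-1},1\}$, with no further symbols, all of whose models are groups. Theories of *rings* (associative, with $1$) and of *monoids* are defined likewise.

The *spectrum* $\mathit{Spec}(\mathcal T)$ is the set of sizes of the finite models of $\mathcal T$. For a formula $\phi$, the set $\mathit{Spec}(\mathcal T,\phi)$ is the spectrum of $\mathcal T$ extended by the existential closure of $\phi$. This adds only one axiom, so our results on $\mathit{Spec}(\mathcal T)$ for groups and rings also apply to every $\mathit{Spec}(\mathcal T,\phi)$.

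When measuring quantifier rank, we replace operations by their graphs. For groups we use only equality and the relation $xy=w$. We write $\mathcal A\equiv_k\mathcal B$ if $\mathcal A$ and $\mathcal B$ agree on all sentences of rank at most $k$. Equivalently, Duplicator wins their $k$-round Ehrenfeucht–Fraïssé game [13].

### 2.2 Number theory

The *natural density* of $S\subseteq\mathbb N^*$ is $\mu(S)=\lim_{x\to\infty}|S\cap[1,x]|/x$, when the limit exists. The upper limit is denoted by $\overline\mu(S)$. "Almost all" means all outside a set of density zero. As in [19], $\mu(\mathcal T)$ and $\mu(\mathcal T,\phi)$ are the densities of the corresponding spectra.

An integer is *$z$-smooth* if all its prime factors are at most $z$, and *$z$-rough* if none is. The largest $z$-smooth divisor of $n$ is $n_{[z]}$. For $z\geq1$ and $B\subseteq\mathbb N^*$, let
$$M_z(B)=\{bm: b\in B,\ m\text{ is }z\text{-rough}\}.$$
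Thus $M_1(B)$ is the set of all multiples of elements of $B$. We abbreviate $M_z(\{b\})$ to $M_z(b)$. For finite $F$, the set $M_z(F)$ is periodic, and its density is a rational that can be computed from $z$ and $F$. Put
$$\delta_z(B)=\sup\{\mu(M_z(F)): F\subseteq B\text{ finite}\}.$$

**Definition 1.** The pair $(z,B)$ *generates* $S\subseteq\mathbb N^*$ if:

- **(G1)** for every $b\in B$, the set $M_z(b)\setminus S$ has density zero;
- **(G2)** $\overline\mu(S)\leq\delta_z(B)$.

By (G1), the lower density of $S$ is at least $\delta_z(B)$. So a generated set satisfies
$$\mu(S)=\delta_z(B),\qquad \lim_{t\to\infty}\mu\big(S\,\triangle\, M_z(B\cap[1,t])\big)=0. \tag{1}$$
In particular, two sets generated by the same pair agree up to density zero.

A real is *left-c.e.* if it is the limit of a non-decreasing computable sequence of rationals. It is *computable* if an algorithm approximates it to any requested precision. (Definition 1 of [19] requires no error bound, and so describes the larger class of limit-computable reals.) If $B$ is computably enumerable (c.e.), then $\delta_z(B)$ is left-c.e.

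### 2.3 Theory combination

The *disjoint combination* $\mathcal T_1\oplus\dots\oplus\mathcal T_s$ is axiomatized by the axioms of all the $\mathcal T_i$, after renaming their symbols apart.

We recall the tests of [19, Theorems 7–10], in which $\phi$ ranges over the $\mathcal T$-satisfiable quantifier-free formulas.

- If every $\mu(\mathcal T,\phi)$ is positive, then $\mathcal T$ is stably infinite and has the finite model property.
- If $\mathcal T$ is gentle or strongly finitely witnessable, then every $\mu(\mathcal T,\phi)$ is $0$ or $1$.
- If $\mathcal T$ is smooth and has the finite model property, then every $\mu(\mathcal T,\phi)$ is $1$.

Our proofs do not need the definitions of these properties.

## 3 Theories of groups and natural density

Our main result is the following.

**Theorem 1.**

1. *Every finitely axiomatized theory of groups has a well-defined natural density.*
2. *The densities of these theories are exactly the left-c.e. reals in $[0,1]$.*
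3. *A set agrees, up to density zero, with the spectrum of such a theory if and only if it is generated by a pair $(z,B)$ with $B$ c.e.*

The generators come from infinite models of a simple form.

**Definition 2.** Let $H$ be a finite group, and let $\chi_0,\dots,\chi_r:H\to\mathbb C^\times$ be homomorphisms with $\chi_0(H)\subseteq\{1,-1\}$. The group $\mathbb C^{r+1}\rtimes H$, in which $h$ multiplies the $i$-th coordinate by $\chi_i(h)$, is a *template over $H$*. For a theory of groups $\mathcal T$, let
$$B_{\mathcal T}=\{|H|:\text{some template over }H\text{ is a model of }\mathcal T\}.$$

Sections 3.1 and 3.2 give sufficient and necessary conditions for a typical integer to lie in the spectrum. They establish (G1) and (G2) for $B_{\mathcal T}$. Section 3.3 constructs theories with prescribed spectra. The body contains sketches, and the appendices contain complete proofs.

### 3.1 Sufficient conditions

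We obtain finite models by replacing each copy of $\mathbb C$ in a template with a finite ring. Let $\zeta_d=e^{2\pi i/d}$ and $O_d=\mathbb Z[\zeta_d]$. A non-zero commutative $O_d$-algebra is *$K$-generic* if the integers $1,\dots,K^d$ are invertible in it. We use three examples:

- $\mathbb C$;
- $\mathbb F_p$, where $p\equiv1\pmod d$ and $p>K^d$, with $\zeta_d$ sent to any element of order $d$;
- $\mathbb Z/m\mathbb Z$, where $d\leq2$ and $m>1$ is $K^2$-rough.

Take $H,\chi_0,\dots,\chi_r$ as in Definition 2, and put $d_i=|\chi_i(H)|$. Given $O_{d_i}$-algebras $R_i$, let
$$G(R_0,\dots,R_r)=(R_0\times\dots\times R_r)\rtimes H,$$
where $h$ acts on the additive group of $R_i$ as multiplication by $\chi_i(h)$.

**Lemma 1.** *From $k\geq1$ one can compute $K\geq16$ such that, for all $H,\chi_0,\dots,\chi_r$ and all $K$-generic $O_{d_i}$-algebras $R_i$ and $R_i'$,*
$$G(R_0,\dots,R_r)\equiv_kG(R_0',\dots,R_r').$$

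It is essential that $K$ depends on neither $H$ nor $r$. For a finitely axiomatized theory of groups $\mathcal T$, take $K$ for the rank of its axioms, and set $z_{\mathcal T}=K^2$.

**Theorem 2.** *Let $\mathcal T$ be a finitely axiomatized theory of groups. Then $B_{\mathcal T}$ is c.e., uniformly in the axioms. If $b\in B_{\mathcal T}$ and $z\geq z_{\mathcal T}$, then almost all elements of $M_z(b)$ lie in $\mathit{Spec}(\mathcal T)$.*

*Proof (sketch).* Almost every $m$ has enough prime factors congruent to $1$ modulo $b$ to replace coordinates $1,\dots,r$ of the template by prime fields. Coordinate $0$ absorbs what remains of $m$. ∎

### 3.2 Necessary conditions

Conversely, templates account for the finite models of almost every order.

**Theorem 3.** *Let $\mathcal T$ be a finitely axiomatized theory of groups. All but $o(x)$ of the $n\in\mathit{Spec}(\mathcal T)\cap[1,x]$ satisfy $n_{[\log x]}\in B_{\mathcal T}$. Moreover, $(z,B_{\mathcal T})$ generates $\mathit{Spec}(\mathcal T)$ for every $z\geq z_{\mathcal T}$, so that*
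$$\mu(\mathcal T)=\delta_z(B_{\mathcal T}).$$

*Proof (sketch).* For typical $n\leq x$, every group of order $n$ is a product of prime fields extended by a group $H$ of order $n_{[\log x]}$. A sieve bound shows that all these fields are $K$-generic, and that $H$ acts on one of them by signs. Lemma 1 turns the group into a template. Finally, the distribution of $n_{[\log x]}$ is governed by inclusion–exclusion, which gives (G2). ∎

**Example 1.** Let $\mathcal T$ be the theory of groups with trivial centre. If $|H|$ is odd, then $\chi_0$ is trivial, so coordinate $0$ of any template over $H$ is central. If $b$ is even, take $H=C_b$, with $\chi_0$ non-trivial and $\chi_1$ faithful. This template has trivial centre. Hence $B_{\mathcal T}$ consists of the even numbers, and $\mu(\mathcal T)=1/2$. By the tests, $\mathcal T$ is neither gentle nor strongly finitely witnessable.

**Example 2.** Finite axiomatizability is needed. Given any $S\subseteq\mathbb N^*$, add to the group axioms the sentences "the size is not $n$", for $n\notin S$. The resulting spectrum is $S$.

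### 3.3 Prescribing the spectrum

**Theorem 4.** *For every $z\in\mathbb N^*$ and every c.e. set $B\subseteq\mathbb N^*$, there is a finitely axiomatized theory of groups whose spectrum is generated by $(z,B)$. Its axioms can be computed from $z$ and an index for $B$.*

*Proof (sketch).* The axiom asks for an element $u$ whose centralizer is normal and has $z$-rough order. It also asks for a definable certificate that $|u^G|\in B$. For fixed $b\in B$, almost every $m$ has enough suitably related prime factors to code a certificate in a metabelian group of order $bm$. ∎

**Example 3.** Take $z=1$ and $B=\{p^2:p\text{ prime}\}$. The spectrum agrees up to density zero with the non-squarefree numbers. In contrast, the squarefree numbers are not generated by any pair: they have positive density, while every $M_z(b)$ contains a positive density of non-squarefree numbers. So the spectra in Theorem 1 are not closed under complement, even up to density zero.

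**Example 4.** Consider the number $\beta=\sum_{n\geq1}2^{-\varsigma(n)}=0.57824\ldots$ from [19], where $\varsigma$ is the busy beaver function. It can be computably approximated from above, but it is not computable. Thus $1-\beta$ is the density of a finitely axiomatized theory of groups, and $\beta$ is not.

### 3.4 Summary

Theorems 2–4 give items 1 and 3 of Theorem 1. Item 2 follows by choosing for $B$ a suitable set of primes. We also obtain the exact difficulty of checking two of the conditions in Section 2.3.

**Corollary 1.** *A finitely axiomatized theory of groups has positive density if and only if it has a template as a model. Given the axioms, the problem "$\mu(\mathcal T)>0$" is $\Sigma^0_1$-complete, and the problem "$\mu(\mathcal T)=1$" is $\Pi^0_2$-complete.*

## 4 Other signatures

Rings obey a similar law, but they realize fewer densities.

**Theorem 5.** *Let $\mathcal T$ be a finitely axiomatized theory of rings. There is a computable set $B$ such that $(z,B)$ generates $\mathit{Spec}(\mathcal T)$ for all sufficiently large $z$. The density $\mu(\mathcal T)$ is a computable real.*

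**Example 5.** In the theory of all rings, the formula $x\neq0\wedge x\cdot x=0$ is satisfiable in exactly the non-squarefree finite sizes. Its density is $1-6/\pi^2$.

In general, an intersection of two sets with densities need not have a density. Our spectra behave better. For a $z$-smooth $c$, write
$$\mu_{z,c}(\mathcal T)=\frac{\mu(\mathit{Spec}(\mathcal T)\cap M_z(c))}{\mu(M_z(c))}$$
for the relative density of the spectrum among the $n$ with $n_{[z]}=c$.

**Theorem 6.** *Let $\mathcal T=\mathcal T_1\oplus\dots\oplus\mathcal T_s$, where each $\mathcal T_i$ is a finitely axiomatized theory of groups or of rings.*

1. *For every quantifier-free $\phi$, the density $\mu(\mathcal T,\phi)$ is well-defined and left-c.e.*
2. *For all sufficiently large $z$ and all $z$-smooth $c$,*
$$\mu_{z,c}(\mathcal T)\geq\prod_{i=1}^s\mu_{z,c}(\mathcal T_i).$$
*For such $z$, we have $\mu(\mathcal T)>0$ if and only if some $c$ makes all the $\mu_{z,c}(\mathcal T_i)$ positive.*

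So a combination of such theories can lose positive density only through a conflict at finitely many primes.

**Example 6.** Finite groups with an involution have even order, and those without one have odd order. This is a conflict at the prime $2$. For arbitrary theories, item 2 fails: the spectra $1+4\mathbb N$ and $3+4\mathbb N$ are disjoint, yet each has relative density $1/2$ in $M_z(1)$ for every $z\geq2$.

Finally, inverses cannot be dropped from Theorem 1.

**Proposition 1.** *There is a finitely axiomatized theory of monoids whose spectrum has lower density $1/3$ and upper density $2/3$.*

Combining this theory with the group axioms leaves its spectrum unchanged. So Theorem 1 also fails if arbitrary additional symbols are allowed.

## 5 Related work and conclusion

Table 1 collects our results.

| Theories | Density exists | Values | Reference |
|---|---|---|---|
| Groups, finitely axiomatized | Always | Exactly the left-c.e. reals in $[0,1]$ | Theorem 1 |
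| Rings, finitely axiomatized | Always | Only computable reals | Theorem 5 |
| Disjoint combinations of the above | Always | Exactly the left-c.e. reals in $[0,1]$ | Theorems 1, 6 |
| Groups, arbitrary axioms | Not always | All of $[0,1]$ | Example 2 |
| Monoids, finitely axiomatized | Not always | Not determined here | Proposition 1 |

*Table 1. Existence and values of the density.*

### 5.1 Related work

*Spectra and densities.* Our question arises from [19], whose Theorems 5 and 11 restrict the value of a density that is assumed to exist. Jockusch and Schupp [14] showed that the densities of computable sets are the limit-computable reals in $[0,1]$. General first-order spectra are surveyed in [9]. Logical limit laws [5] count structures, whereas we count their sizes. Arratia and Ortiz [1] study spectra of sentences over residue class rings, with densities taken relative to the primes.

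*Groups of typical order.* Bertram [4], Erdős and Pálfy [10], and Dietrich and Wilson [8] studied the large cyclic normal subgroups that exist in groups of almost every order. The semidirect decomposition used in Theorem 3 is known from this work, and we include a short derivation of the version we need. Erdős and Pálfy also found cyclic direct factors for almost all odd orders, which already gives the odd half of Example 1.

The closest density theorem we know is due to Conder, Verret and Young [6]: the orders of the finite quotients of a finitely generated group have density $0$, $1/2$ or $1$. They too use primes $p$ with $\gcd(p-1,a)\leq2$, there for fixed $a$. Their theorem concerns different classes of groups, and ours does not imply it. We know of no earlier existence theorem for the density that covers all first-order sentences about groups.

*Model theory of finite groups.* Cornulier and Wilson [7] prove inexpressibility results by inserting large cyclic factors, which become rational vector spaces in an ultraproduct. Lemma 1 is a quantitative relative of that idea, proved by the usual back-and-forth argument for vector spaces. Coding finite structures in groups goes back to Mal'cev, and coding computations in finite structures to Trakhtenbrot. The additional requirement in Theorem 4 is that the coding work for almost every admissible order.

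*Sets of multiples.* The number $\delta_1(B)$ is the sequential density of Davenport and Erdős. Besicovitch showed that $M_1(B)$ need not have a natural density (see [12] for both). Closure under multiples would therefore not suffice to prove Theorem 1, and (G2) needs its own argument.

### 5.2 Future work: quantifier-free formulas

The axioms in Theorem 4 use quantifier alternations. Is $\mu(\mathcal T,\phi)$ always computable when $\mathcal T$ is the theory of all groups and $\phi$ is quantifier-free? We also leave open which computable reals occur for rings, and which other varieties of algebras satisfy item 1 of Theorem 1.

## A Useful theorems

Here $\varphi$ is Euler's function, $\pi$ counts primes, and $\kappa$ is a sufficiently large absolute constant.

**(A1) Standard estimates** [18]. We have $\varphi(d)\gg\sqrt d$, and
$$\pi(y)\ll\frac y{\log y},\qquad\sum_{p>y}\frac1{p^2}\ll\frac1{y\log y},\qquad\sum_{p\leq y}\frac{\log p}{p-1}\ll\log y.$$
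For fixed coprime $c$ and $e$, the sum of $1/p$ over $p\leq x$ with $p\equiv c\pmod e$ is $\log\log x/\varphi(e)+O_e(1)$.

**(A2) Turán–Kubilius** [18]. Let $P$ be a non-empty set of primes up to $x$, and let $\Lambda=\sum_{p\in P}1/p$. At most $\kappa x/\Lambda$ integers $n\leq x$ have fewer than $\Lambda/2$ distinct prime factors in $P$. Consequently, if a set of primes has divergent reciprocal sum, then for every $r$ almost all integers have at least $r$ distinct prime factors in it.

**(A3) Brun–Titchmarsh** [16]. For coprime $c,e$ and $t>e$, at most $2t/(\varphi(e)\log(t/e))$ primes up to $t$ are congruent to $c$ modulo $e$. Partial summation gives, for $X\geq16$,
$$\sum_{\substack{2e<p\leq X\\p\equiv c\ (\mathrm{mod}\ e)}}\frac1p\leq\frac{\kappa\log\log X}{\varphi(e)}.$$
For $c=1$ the restriction $p>2e$ can be dropped, since it excludes at most the prime $e+1$.

**(A4) Davis–Putnam–Robinson–Matiyasevich** [15]. From an index for a c.e. set $B$, one can compute polynomials $f,g$ over $\mathbb N$ such that $b\in B$ if and only if $f(b,\bar a)=g(b,\bar a)$ for some tuple $\bar a$ in $\mathbb N$.

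**(A5) Feferman–Vaught** [11, 13]. Fix a finite relational signature and $k$. The relation $\equiv_k$ has finitely many classes, each defined by a sentence, and it is preserved by finite direct products. There is an $s\geq 1$ such that $\mathcal A^s\equiv_k\mathcal A^{s+1}$ for all $\mathcal A$.

**(A6) Ax** [2]. The set of primes $p$ for which $\mathbb F_p$ satisfies a given ring sentence is finite or has positive Dirichlet density. In the second case its reciprocal sum diverges.

**(A7) Behrend** [3]. For finite $F,F'\subseteq\mathbb N^*$,
$$\mu(M_1(F)\cap M_1(F'))\geq\mu(M_1(F))\,\mu(M_1(F')).$$

## B Proof of Lemma 1

Put $L_k=3$, put $L_j=2L_{j+1}^2$ for $0\leq j<k$, and let $K=(2L_0+1)^k$.

The *length* of $c\in O_d$ is the least number of terms $\pm\zeta_d^j$ whose sum is $c$. Length is subadditive and submultiplicative. At most $(2L+1)^d$ elements have length at most $L$.

Let $R$ be a $K$-generic $O_d$-algebra. The integers $0,\dots,K^d$ are distinct in $R$, so $|R|>K^d$. If $c\neq0$ has length at most $K$, its norm is a non-zero integer of absolute value at most $K^d$. The norm is a multiple of $c$ in $O_d$, so $c$ is invertible in $R$.

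**One coordinate.** Let $R$ and $R'$ be $K$-generic $O_d$-algebras. Call $\bar x\in R^j$ and $\bar x'\in(R')^j$ *matched* if
$$\sum_ic_ix_i=0\iff\sum_ic_ix_i'=0$$
for all $c_1,\dots,c_j\in O_d$ of length at most $L_j$. The empty tuples are matched.

Suppose that $\bar x,\bar x'$ are matched, that $j<k$, and that $x\in R$. We find $x'\in R'$ such that the extended tuples are matched. Put $L=L_{j+1}$. Call an equation $cX+\sum_ic_ix_i=0$ *short* if $c\neq0$ and all its coefficients have length at most $L$.

*Case 1: $x$ solves a short equation.* Use its coefficients to define $x'=-c^{-1}\sum_ic_ix_i'$. For any $e,e_1,\dots,e_j$ of length at most $L$,
$$c\Big(ex+\sum_ie_ix_i\Big)=\sum_i(ce_i-ec_i)x_i,$$
and the same identity holds for the primed elements. The coefficients on the right have length at most $2L^2=L_j$, and $c$ is invertible in both rings. So the extended tuples are matched.

*Case 2: $x$ solves no short equation.* There are at most $(2L+1)^{d(j+1)}\leq K^d<|R'|$ short equations over $\bar x'$, and each has exactly one solution. Choose $x'$ that solves none. The relevant equations with a non-zero coefficient on the new element then fail on both sides. The others are preserved because $L\leq L_j$.

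The same argument applies with $R$ and $R'$ exchanged.

**The groups.** Duplicator copies the $H$-component of each move, and plays the strategy above separately in each ring coordinate. After $k$ rounds, the chosen tuples are matched in every coordinate.

An equation $(v_1,h_1)(v_2,h_2)=(v_3,h_3)$ between chosen elements holds exactly when $h_1h_2=h_3$ and
$$v_1(i)+\chi_i(h_1)v_2(i)-v_3(i)=0\quad\text{for every }i.$$
Even if some of the three moves coincide, the collected coefficients have length at most $3=L_k$. So the multiplication relation is preserved in both directions, and so is equality. Duplicator wins. ∎

## C Proof of Theorem 2

Let $K$ be given by Lemma 1 for the axioms of $\mathcal T$. Enumerate all data $H,\chi_0,\dots,\chi_r$ as in Definition 2. For each, find primes $p_i>K^{d_i}$ with $p_i\equiv1\pmod{d_i}$. By Lemma 1, the template is a model of $\mathcal T$ if and only if the finite group $G(\mathbb F_{p_0},\dots,\mathbb F_{p_r})$ is. This can be checked, so $B_{\mathcal T}$ is c.e. uniformly in the axioms.

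Now fix a template model over $H$, and let $b=|H|$. Every $d_i$ divides $b$. By (A1) and (A2), almost every $m$ has $r+1$ distinct prime factors that exceed $K^b$ and are congruent to $1$ modulo $b$. Choose $r$ of them, and write $m=m_0p_1\cdots p_r$. Then $m_0>1$.

If $m$ is also $z$-rough, then $\mathbb Z/m_0\mathbb Z$ is a $K$-generic $O_{d_0}$-algebra, because $d_0\leq2$ and $z\geq K^2$. By Lemma 1, the group
$$G(\mathbb Z/m_0\mathbb Z,\mathbb F_{p_1},\dots,\mathbb F_{p_r})$$
is a model of $\mathcal T$. Its order is $bm$. ∎

## D Proof of Theorem 3

Throughout this appendix, $y=\log x$.

**Lemma 2.** *Fix $K\geq16$. All but $o(x)$ of the integers $n\leq x$ have the following properties, where $a=n_{[y]}$.*

- **(N1)** *No $p>y$ satisfies $p^2\mid n$.*
- **(N2)** *If $p>y$ divides $n$, then no divisor $e>1$ of $n$ is congruent to $1$ modulo $p$.*
- **(N3)** *If $p>y$ divides $n$, then $p>K^{\gcd(p-1,n)}$.*
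- **(N4)** *Some $p>y$ dividing $n$ satisfies $\gcd(p-1,a)\leq2$.*
- **(N5)** *$a\leq\sqrt x$.*

*Proof.* We count the exceptions to each property.

(N1) There are at most $x\sum_{p>y}p^{-2}=o(x)$ exceptions.

(N2) An exception is divisible by $p(jp+1)$ for some $p>y$ and $1\leq j\leq x$. By (A1), the number of exceptions is at most
$$x\sum_{p>y}\frac1{p^2}\sum_{j\leq x}\frac1j\ll\frac{x\log x}{y\log y}=o(x).$$

(N3) If $p$ violates the condition and $d=\gcd(p-1,n)$, then $dp\mid n$ and $y<p\leq K^d$. By (A3), the number of exceptions is at most
$$\sum_{d>\log y/\log K}\ \sum_{\substack{p\leq K^d\\p\equiv1\ (\mathrm{mod}\ d)}}\frac x{dp}\ \ll\ x\sum_{d>\log y/\log K}\frac{\log(d\log K)}{d\,\varphi(d)}.$$
The last sum is a tail of a convergent series, so the bound is $o(x)$.

(N4) Fix an integer $D\geq4$, and put $E=D!$. Let $P$ be the set of primes $p\equiv-1\pmod E$ with $y^2<p\leq x$. By (A1),
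$$\Lambda=\sum_{p\in P}\frac1p\sim\frac{\log\log x}{\varphi(E)}.$$
By (A2), all but $o(x)$ of the $n\leq x$ have at least $\Lambda/2$ prime factors in $P$.

For $p\in P$, the number $p-1$ is divisible neither by $4$ nor by an odd prime up to $D$. So if $\gcd(p-1,a)>2$, some prime $q$ with $D<q\leq y$ divides both $p-1$ and $n$.

Count the triples $(n,p,q)$ with $n\leq x$, $p\in P$, $D<q\leq y$, $q\mid p-1$ and $pq\mid n$. For fixed $q$, the prime $p$ lies in one reduced class modulo $Eq$, and $p>y^2\geq2Eq$ for large $x$. By (A3), the number of triples is at most
$$\sum_{D<q\leq y}\frac xq\cdot\frac{\kappa\log\log x}{\varphi(E)(q-1)}\leq\frac{\kappa x\log\log x}{D\,\varphi(E)}.$$
An exception with at least $\Lambda/2$ prime factors in $P$ contributes at least $\Lambda/2$ triples. Hence there are at most $(2\kappa/D+o(1))x$ exceptions. Since $D$ is arbitrary, there are $o(x)$.

(N5) We have
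$$\sum_{n\leq x}\log n_{[y]}\leq x\sum_{p\leq y}\frac{\log p}{p-1}\ll x\log y.$$
So there are $O(x\log y/\log x)=o(x)$ exceptions. ∎

The next lemma rests on an elementary case of the Kubilius model [18].

**Lemma 3.** *If all but $o(x)$ of the $n\in S\cap[1,x]$ satisfy $n_{[y]}\in M_z(B)$, then $\overline\mu(S)\leq\delta_z(B)$.*

*Proof.* Take $x$ large enough that $y\geq z$. Let $A$ be the set of $y$-smooth elements of $M_z(B)$ up to $\sqrt x$. For $a\in A$, the sets $M_y(a)=\{n:n_{[y]}=a\}$ are pairwise disjoint and contained in $M_z(B\cap[1,\sqrt x])$. Therefore
$$\sum_{a\in A}\mu(M_y(a))\leq\delta_z(B).$$
Inclusion–exclusion over the primes up to $y$ gives
$$|M_y(a)\cap[1,x]|\leq x\,\mu(M_y(a))+2^{\pi(y)}.$$
By the hypothesis and (N5), these sets cover all but $o(x)$ elements of $S\cap[1,x]$. So
$$|S\cap[1,x]|\leq x\,\delta_z(B)+\sqrt x\,2^{\pi(y)}+o(x).$$
By (A1), $2^{\pi(y)}=x^{o(1)}$, and the claim follows. ∎

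*Proof of Theorem 3.* Let $K$ be given by Lemma 1 for the axioms of $\mathcal T$. Let $G$ be a model whose order $n\leq x$ satisfies (N1)–(N4), and put $a=n_{[y]}$. List the prime factors of $n$ above $y$ as $p_0,\dots,p_r$, with $p_0$ as in (N4).

By (N1), a Sylow $p_i$-subgroup has order $p_i$. The number of these subgroups divides $n$ and is congruent to $1$ modulo $p_i$, so it equals $1$ by (N2). The product of these subgroups is thus a normal subgroup isomorphic to $\prod_i\mathbb F_{p_i}$. Its index $a$ is coprime to its order. By the Schur–Zassenhaus theorem, it has a complement $H$ of order $a$.

The group $H$ acts on $\mathbb F_{p_i}$ through a homomorphism $\lambda_i:H\to\mathbb F_{p_i}^\times$. The image is cyclic, of some order $d_i$ dividing $\gcd(p_i-1,a)$. Sending $\zeta_{d_i}$ to a generator of the image makes $\mathbb F_{p_i}$ an $O_{d_i}$-algebra, and identifies $\langle\zeta_{d_i}\rangle$ with that image. So $\lambda_i$ lifts to a homomorphism $\chi_i$ from $H$ onto $\langle\zeta_{d_i}\rangle$, and
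$$G\cong G(\mathbb F_{p_0},\dots,\mathbb F_{p_r}).$$

By (N3), each $\mathbb F_{p_i}$ is $K$-generic. By (N4), $d_0\leq2$. Lemma 1 now shows that the template $G(\mathbb C,\dots,\mathbb C)$ is a model of $\mathcal T$. Hence $a\in B_{\mathcal T}$.

Together with Lemma 2, this proves the first assertion. Lemma 3 then gives (G2), and Theorem 2 gives (G1). ∎

## E Proof of Theorem 4

**Certificates.** We first construct a relational sentence $\Theta$, containing a unary symbol $U$, such that
$$B=\{|U^{\mathcal N}|:\mathcal N\text{ is a finite model of }\Theta\}.$$
Take $f,g$ from (A4). The sentence says the following.

- A relation $<$ linearly orders a unary predicate $W$.
- Two ternary relations satisfy on $W$ the recursive clauses for the graphs of addition and multiplication.
- For some $b\in W$, the set $U$ consists of the predecessors of $b$ in $W$, and $f(b,\bar a)=g(b,\bar a)$ has a solution for which all subterms take values in $W$.

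In a finite model, $W$ is an initial segment of $\mathbb N$ with its true arithmetic. So $\Theta$ is as required. Moreover, adding elements that occur in no relation preserves $\Theta$.

**The axiom.** In a group $G$, take parameters $u,v,w$. For each $\ell$-ary symbol $R$ of $\Theta$, take further parameters $w_{R,1},\dots,w_{R,\ell}$. These define a structure $\mathcal M$ with domain
$$\Delta=\{gwg^{-1}:g\in C_G(v)\},$$
in which $R(y_1,\dots,y_\ell)$ holds if and only if
$$\text{some }s\in G\text{ commutes with every }w_{R,j}^{-1}y_j\text{ but not with }w. \tag{2}$$
Let $\mathcal T$ consist of the group axioms and one sentence, which says that there are parameters such that:

1. $\mathcal M$ satisfies $\Theta$;
2. the relation $\{(gwg^{-1},gug^{-1}):g\in C_G(v)\}$, intersected with $U^{\mathcal M}\times u^G$, is the graph of a bijection from $U^{\mathcal M}$ to $u^G$;
3. $C_G(u)$ is normal, and has no element of order $p$ for any prime $p\leq z$.

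All three conditions are first-order, and the construction is effective.

**Proof of (G2).** Let $G$ be a model of order $n\leq x$, and put $b=[G:C_G(u)]=|u^G|$. Conditions 1 and 2 give $b\in B$. By condition 3 and Cauchy's theorem, $n/b$ is $z$-rough.

Suppose that $n$ satisfies (N1) and (N2), with $y=\log x$. For every $p>y$ dividing $n$, the Sylow $p$-subgroup $P$ is normal and has order $p$. The centre $Z$ of $C_G(u)$ is an abelian normal subgroup of $G$ containing $u$. Either $P\leq Z$ or $P\cap Z=1$, and in both cases $P$ commutes with $Z$. Hence $P\leq C_G(u)$, and $p\nmid b$.

So $b$ divides $n_{[y]}$. The quotient $n_{[y]}/b$ divides $n/b$, and is therefore $z$-rough. Thus $n_{[y]}\in M_z(B)$, and Lemmas 2 and 3 give (G2).

**Proof of (G1).** Fix $b\in B$ and a finite model $\mathcal N$ of $\Theta$ with $|U^{\mathcal N}|=b$. Let $N$ be its size, and let $r\geq1$ bound the number of tuples in each of its relations.

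Call $m$ *suitable* if it has distinct prime factors $q_0,\dots,q_r,p_1,\dots,p_r,p',p''$ such that
$$q_0,\dots,q_r>N,\qquad p_1,\dots,p_r,p',p''\equiv1\pmod{bq_0\cdots q_r}.$$

Almost all $m$ are suitable. Indeed, given $\varepsilon>0$, (A2) provides an integer $Y$ such that the integers with fewer than $r+1$ prime factors in $(N,Y]$ have upper density below $\varepsilon$. By (A1) and (A2), almost all integers have $r+2$ distinct prime factors congruent to $1$ modulo $b\cdot Y!$.

It remains to build a model of order $bm$ for each suitable $z$-rough $m$. Let $m_0$ be $m$ divided by the product of the chosen primes. Put
$$H_0=C_b\times C_{q_0},\qquad Q=\prod_{i=1}^rC_{q_i},\qquad V=\prod_{i=1}^r\mathbb F_{p_i},$$
$$A=V\times\mathbb F_{p'}\times\mathbb F_{p''}\times C_{m_0}.$$
The group $H=H_0\times Q$ is cyclic, since each $q_i$ exceeds $b$. Let it act trivially on $C_{m_0}$. On each field, let it act by scalars, through a projection followed by an embedding into the multiplicative group:

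- on $\mathbb F_{p_i}$, use the projection onto $H_0\times C_{q_i}$;
- on $\mathbb F_{p'}$, use the projection onto $C_b$;
- on $\mathbb F_{p''}$, use the projection onto $Q$.

The group $G=A\rtimes H$ has order $bm$. Write $A$ additively, and take $u=1\in\mathbb F_{p'}$, $v=1\in\mathbb F_{p''}$ and $w=(1,\dots,1)\in V$.

The centralizer $C_G(u)=A\rtimes(C_{q_0}\times Q)$ is normal and has order $m$. So condition 3 holds.

Next, $C_G(v)=A\rtimes H_0$, so $\Delta=\{h\cdot w:h\in H_0\}$. The group $H_0$ acts faithfully on every $\mathbb F_{p_i}$. Hence $|\Delta|=bq_0>N$, no element of $\Delta$ has a zero coordinate, and any single coordinate determines an element of $\Delta$. After adding isolated elements to $\mathcal N$ and renaming, we may assume that its domain is $\Delta$ and that $U^{\mathcal N}=C_b\cdot w$.

For each symbol $R$, list the tuples of $R^{\mathcal N}$ as $(y_1^i,\dots,y_\ell^i)$, for $1\leq i\leq|R^{\mathcal N}|$. Define $w_{R,j}\in V$ by
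$$w_{R,j}(i)=\begin{cases}y_j^i(i)&\text{if }i\leq|R^{\mathcal N}|,\\0&\text{otherwise.}\end{cases}$$

We claim that, for $y_1,\dots,y_\ell\in\Delta$, statement (2) holds exactly when the vectors $y_j-w_{R,j}$ have a common zero coordinate. If they all vanish at $i$, a generator of $C_{q_i}$ serves as $s$. Conversely, any $s\in G$ acts diagonally on $V$. If it moves $w$, then some diagonal entry differs from $1$, and every vector fixed by $s$ vanishes in that coordinate. This proves the claim.

A common zero cannot occur at $i>|R^{\mathcal N}|$, since elements of $\Delta$ have no zero coordinate. At $i\leq|R^{\mathcal N}|$, it occurs exactly when $y_j=y_j^i$ for all $j$. Thus $\mathcal M=\mathcal N$, and condition 1 holds.

Finally, the relation in condition 2 is $\{(h\cdot w,h\cdot u):h\in C_b\}$. This is the graph of a bijection from $U^{\mathcal M}$ to $u^G$. So $G$ is a model of $\mathcal T$. ∎

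## F Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Theorems 2 and 3, the spectrum of a finitely axiomatized theory of groups is generated by a pair $(z,B)$ with $B$ c.e. By (1), its density exists and is left-c.e. Being generated by a given pair is unaffected by changes of density zero. So item 3 follows from Theorem 4 and (1).

It remains to realize a given left-c.e. real $\rho\in[0,1]$. Let $\rho_1\leq\rho_2\leq\cdots$ be a computable sequence of non-negative rationals converging to $\rho$. We choose a set $B$ of primes in increasing order. The $j$-th prime $q$ enters $B$ exactly when
$$1-\Big(1-\frac1q\Big)\prod_{p\in B,\ p<q}\Big(1-\frac1p\Big)\leq\rho_j.$$
Then $B$ is computable, and
$$\delta_1(B)=1-\prod_{p\in B}\Big(1-\frac1p\Big)\leq\rho.$$
The left side of the selection test is at most $\delta_1(B)+1/q$. If $\delta_1(B)<\rho$, then all sufficiently large primes pass the test. This forces $\delta_1(B)=1$, a contradiction. So $\delta_1(B)=\rho$, and Theorem 4 supplies the theory. ∎

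*Proof of Corollary 1.* By Theorem 3, $\mu(\mathcal T)>0$ if and only if $B_{\mathcal T}\neq\emptyset$. By Theorem 2, this condition is $\Sigma_1^0$. The density is left-c.e. uniformly in the axioms, so "$\mu(\mathcal T)=1$" is $\Pi_2^0$.

For hardness, take a c.e. set $X$. Let $B$ consist of the first $|X|$ primes, or of all primes if $X$ is infinite. Apply Theorem 4 with $z=1$. The resulting density is positive if and only if $X$ is non-empty, and it equals $1$ if and only if $X$ is infinite. These two properties of c.e. sets are $\Sigma_1^0$-complete and $\Pi_2^0$-complete, respectively. ∎

## G Proof of Theorem 5

Let $k$ bound the rank of the axioms, and take $s$ from (A5). Partition the primes according to the $\equiv_k$-class of $\mathbb F_p$. Let $z$ be any integer at least as large as every prime in a finite class.

Choose one prime field from each infinite class, and let $F_*$ be the product of their $s$-th powers. Put
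$$B=\{|R|:R\text{ is a finite ring, possibly zero, and }R\times F_*\text{ is a model of }\mathcal T\}.$$
This set is computable and does not depend on $z$.

Call $m$ *rich* if it has at least $s$ distinct prime factors in every infinite class. By (A6) and (A2), almost all $m$ are rich. For $m=\prod p^{e_p}$, let $F_m=\prod(\mathbb F_p)^{e_p}$, a ring of order $m$. If $m$ is rich and $z$-rough, then (A5) gives
$$R\times F_m\equiv_kR\times F_*\quad\text{for every ring }R. \tag{3}$$
This proves (G1).

For (G2), write each $n$ as $bm$, where $m$ is the product of the primes above $z$ that divide $n$ exactly once. Every prime above $z$ that divides $b$ does so at least twice. The sum of $b^{-2/3}$ over all integers with this property is a convergent Euler product; call its value $\sigma$. So the $n$ with $b>t$ have upper density at most $\sigma t^{-1/3}$. The $n$ with $b\leq t$ and $m$ not rich have density zero.

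Consider any other $n$ in the spectrum. A finite ring is the product of its primary components, and a ring of prime order is a prime field. So a model of order $n$ is isomorphic to $R\times F_m$ with $|R|=b$. By (3), $b\in B$, and hence $n\in M_z(B\cap[1,t])$.

Together with (G1), this gives
$$\mu(M_z(B\cap[1,t]))\leq\overline\mu(\mathit{Spec}(\mathcal T))\leq\mu(M_z(B\cap[1,t]))+\sigma t^{-1/3}.$$
Letting $t\to\infty$ proves (G2). With a fixed integer upper bound for $\sigma$, the same inequalities approximate $\mu(\mathcal T)$ to any requested precision. ∎

## H Proof of Theorem 6

**Unions and intersections.** We have $n\in M_z(b)$ if and only if $b\mid n$ and $n_{[z]}=b_{[z]}$. Hence $M_z(B)\cap M_z(B')=M_z(B\wedge B')$, where
$$B\wedge B'=\{\operatorname{lcm}(b,b'):b\in B,\ b'\in B',\ b_{[z]}=b'_{[z]}\}.$$

Suppose that $(z,B)$ generates $S$ and $(z,B')$ generates $S'$. Then $(z,B\wedge B')$ generates $S\cap S'$. Condition (G1) is immediate. For (G2), apply (1) to the inclusion
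$$S\cap S'\subseteq M_z(F\wedge F')\cup(S\setminus M_z(F))\cup(S'\setminus M_z(F')),$$
with $F=B\cap[1,t]$ and $F'=B'\cap[1,t]$. In the same way, $(z,B\cup B')$ generates $S\cup S'$. Both operations preserve computable enumerability.

**Item 1.** Purify $\phi$ as in the Nelson–Oppen method [17], and split into cases according to which variables are equal. This makes $\phi$ equivalent to a formula $\exists\bar w\,\bigvee_j\bigwedge_i\phi_{ij}$. Here $\phi_{ij}$ is in the signature of $\mathcal T_i$, and for fixed $j$ all the $\phi_{ij}$ specify the same equalities and disequalities between all the variables.

For fixed $j$, finite models of the $\phi_{ij}$ that have equal size can be identified along bijections respecting the variables. Therefore
$$\mathit{Spec}(\mathcal T,\phi)=\bigcup_j\bigcap_i\mathit{Spec}(\mathcal T_i,\phi_{ij}).$$
By Theorems 2, 3 and 5, the sets on the right are generated by c.e. sets with a common $z$. So the same holds for the set on the left, and item 1 follows from (1).

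**Item 2.** Take $z$ large enough that each $\mathit{Spec}(\mathcal T_i)$ is generated by some $(z,B_i)$. The relative densities exist, since $M_z(c)$ is generated by $(z,\{c\})$.

For finite $F$, put $F^c=\{b/c:b\in F,\ b_{[z]}=c\}$. Then
$$M_z(F)\cap M_z(c)=\{cm:m\text{ is }z\text{-rough and }m\in M_1(F^c)\}.$$
The elements of $F^c$ are $z$-rough. By the Chinese remainder theorem, for finite $F_i\subseteq B_i$, the relative density of $\bigcap_iM_z(F_i)$ in $M_z(c)$ is $\mu(\bigcap_iM_1(F_i^c))$. The relative density of a single $M_z(F_i)$ is likewise $\mu(M_1(F_i^c))$.

An intersection of finitely many sets $M_1(F_i^c)$ is again the set of multiples of a finite set. So (A7) and induction give
$$\mu\Big(\bigcap_iM_1(F_i^c)\Big)\geq\prod_i\mu(M_1(F_i^c)).$$
Take $F_i=B_i\cap[1,t]$ and let $t\to\infty$. Since $\mathit{Spec}(\mathcal T)=\bigcap_i\mathit{Spec}(\mathcal T_i)$, the required inequality follows from (1). It yields the "if" direction of the last assertion.

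Conversely, suppose that $\mu(\mathcal T)>0$. Then the generating set $B_1\wedge\dots\wedge B_s$ contains some $b$. For $c=b_{[z]}$, condition (G1) gives $\mu_{z,c}(\mathcal T_i)\geq\mu_{z,c}(\mathcal T)>0$ for every $i$. ∎

## I Proof of Proposition 1

Let $\Theta_0$ be a sentence in three binary relations that says the following.

- $R_1$ is a linear order. We identify a finite model with $[1,n]$.
- $R_2(x,y)$ holds exactly when $x=\lfloor y/2\rfloor$. This is specified directly for $y\leq3$. For $y\geq4$, the sentence says that $R_2(x,y)$ holds if and only if $x\geq2$ and $R_2(x-1,y-2)$.
- Writing $P(x)$ for $R_3(x,x)$, the predicate $P$ holds at the first and last elements, and $R_2(x,y)$ implies $P(x)\leftrightarrow\neg P(y)$.

In a finite model, $P(y)$ holds exactly when $\lfloor\log_2y\rfloor$ is even. So the spectrum of $\Theta_0$ is
$$S_0=\bigcup_{j\geq0}[4^j,2\cdot4^j-1],$$
which has lower density $1/3$ and upper density $2/3$.

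Add one sentence to the monoid axioms. It says that there are nine distinct non-identity elements, $0$ and $e_I$ for $I\subseteq\{1,2,3\}$, with the following property. The set $V$ of remaining non-identity elements is non-empty, and it satisfies $\Theta_0$ under the definition
$$R_i(x,y)\iff\bigvee_{I\ni i}xy=e_I.$$
Every finite model has its size in $S_0+10$.

Conversely, take a finite model $V$ of $\Theta_0$, and adjoin an identity and the nine elements above. For $x,y\in V$, set $xy=e_I$, where $I=\{i:R_i(x,y)\}$. Let every other product of two non-identity elements be $0$. Every product of three non-identity elements is then $0$ under either bracketing, so the operation is associative. This monoid satisfies the added sentence.

The spectrum is therefore $S_0+10$, which has the same lower and upper densities as $S_0$. ∎
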